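# DEFLATED NEWTON METHODS FOR NONLINEAR EQUATIONS AND INEQUALITIES UNDER HÖLDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Polak and Teodoru [18] proved that a stabilized Newton method for equations and inequalities, with one Jacobian evaluation every $k$ steps, converges globally with root rate $\sqrt[k]{k+1}$. They assumed Robinson's LI condition, which implies that the residual $r(z)$ and the solution set $S$ satisfy, near $S$, the error bound $\operatorname{dist}(z,S)^\omega\le\kappa\, r(z)$ with $\omega=1$. This bound was later found to suffice for quadratic convergence [23], [9], and Fan [11] obtained from it the order $k+1$ per cycle for equations.

Degenerate systems, which need $\omega>1$, are less well understood. The Levenberg–Marquardt analysis in [1] gives superlinear rates only for certain $\omega<2$. With derivatives up to order $d$, the tensor methods of Doikov and Nesterov [8] have, in our notation, order $(d+1)/\omega$ on gradients of uniformly convex functions. Deflation restores quadratic convergence at isolated zeros of polynomial or analytic equations [14], [7], [12], and Hauenstein and Wampler [13] extended it to nonisolated zeros of polynomial equations.

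We extend the theorem of [18] to every exponent $\omega$. Suppose that the derivatives of order $d$ are locally Lipschitz, that $\omega<d+1$, and that the initial level set of $r^2$ is bounded and contains no stationary points other than solutions. The solutions may be singular and nonisolated. Given the integer part $[\omega]$, our algorithm converges to a solution with root rate at least
$$\sqrt[k]{1+k\,(d+1-[\omega])}\ \ge\ \sqrt[k]{k+1}.$$
It eventually uses derivatives of order $[\omega]$ and higher only once every $k$ steps. The case $d=\omega=1$ gives the conclusion of [18].

For $k=1$ the rate is $d+2-[\omega]$, which exceeds $(d+1)/\omega$ whenever $1<\omega<d+1$. For instance, it is $2$ instead of $4/3$ when $d=\omega=3$. We prove that no deterministic method using derivatives up to order $d$ can guarantee a greater rate per evaluation, and that none can guarantee superlinear convergence if $\omega\ge d+1$. We also give a variant which solves every consistent real analytic system, with no regularity assumption, at a root rate greater than one per function evaluation. That rate depends on the system.

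## 2. The Algorithm: Convergence

We wish to find a point of
$$S\triangleq\{z\in\mathbb R^n\mid g(z)=0,\ f(z)\le 0\},\tag{1}$$
where $g:\mathbb R^n\to\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R^q$. Superscripts denote components, and $\|\cdot\|$ is the Euclidean norm. Let $\|u\|_+$ be the distance from $u\in\mathbb R^{m+q}$ to $\{0\}\times(-\infty,0]^q$, and let
$$h\triangleq(g,f),\qquad r(z)\triangleq\|h(z)\|_+,\qquad f^o(z)\triangleq\tfrac12 r(z)^2 .\tag{2}$$
We fix a starting point $x_0$ and integers $k\ge1$ and $d\ge w\ge1$, and we put $s\triangleq d+1-w$. The letter $C$ denotes constants which do not depend on the iteration indices.

**Assumption 1:** The function $h$ is $d$ times differentiable, and its derivatives of order $d$ are locally Lipschitz continuous. ∎

**Assumption 2:** The set $\{z\mid f^o(z)\le f^o(x_0)\}$ is bounded, and each of its points with $\nabla f^o(z)=0$ lies in $S$. ∎

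**Assumption 3:** Each $\bar x\in S$ has a neighborhood on which, for some $\kappa>0$ and some $\omega\in[1,w+1)$,
$$\operatorname{dist}(z,S)^\omega\le\kappa\,r(z).\quad∎\tag{3}$$

The hypotheses of [18] imply these assumptions with $d=w=1$ (see the Appendix). The algorithm is assembled from three constructions.

*Polynomial models.* In the *exact version* of the algorithm, $P_l(z,\eta)$ is the Taylor polynomial of $h$ of degree $l$ at $z$, whatever the value of $\eta$. In the *difference version*, it is the polynomial of degree at most $l$ which interpolates $h$ at the $\binom{n+l}{l}$ points $z+\eta\mu$, where $\mu$ is a multi-index with $|\mu|\le l$. We treat both versions together by means of Proposition 2 in the Appendix.

*Deflation.* Let $\Phi$ be a list of functions and $B$ an equally long list of coordinate indices. We write $J(\Phi;B)$ for the Jacobian determinant of $\Phi$ with respect to the coordinates in $B$, with $J=1$ for empty lists. We write $J(\Phi,\psi;B,\nu)$ when the lists are lengthened by $\psi$ and $\nu$.

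To *deflate at $z$ with threshold $\theta\ge0$*, start with $\Phi$ and $B$ empty, and let $\mathcal F_0$ consist of the components of $h$ whose absolute value at $z$ is at most $\theta$. For $l=0,\dots,w-1$, do the following.

(a) While there are $\psi\in\mathcal F_l$ and $\nu\notin B$ with $|J(\Phi,\psi;B,\nu)(z)|>\theta$, append the first such pair, in a fixed order, to $(\Phi,B)$. Call the resulting lists $(\Phi_l,B_l)$.

(b) Form $\mathcal F_{l+1}$ by adding to $\mathcal F_l$ all $J(\Phi_l,\psi;B_l,\nu)$ with $\psi\in\mathcal F_l$ and $\nu\notin B_l$.

The output is $(\Phi,B)=(\Phi_{w-1},B_{w-1})$. We regard the members of $\mathcal F_l$ as formal polynomials in the derivatives of $h$ of order at most $l$, so they can also be evaluated with a model in place of $h$. By Assumption 1, $\Phi$ has locally Lipschitz derivatives of order $s$.

These are the Jacobian extensions of Thom and Boardman [3], which also underlie [13]. Thom [21] studied zero sets of smooth functions under a bound of the form (3). Our thresholds follow the idea of identification functions [10].

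*The local process.* Let $j(i)\triangleq k[i/k]$ and
$$N_0=1,\qquad N_{i+1}=N_i+sN_{j(i)} .\tag{4}$$
Suppose we are given a nonempty pair $(\Phi,B)$, a point $y_0$ and $R\in(0,\frac12]$. Put $\eta_i\triangleq R^{2N_{i+1}}$, and let $L$ be the affine space of points which agree with $y_0$ in the coordinates outside $B$.

Let $u_i$ be the value of $\Phi$ at $y_i$, computed from $P_d(y_i,\eta_i)$ if $k$ divides $i$, and from $P_{w-1}(y_i,\eta_i)$ otherwise. If $k$ divides $i$, we also compute from $P_d(y_i,\eta_i)$ the derivatives of $\Phi|_L$ at $y_i$ up to order $s$. Reverting this series gives the Taylor polynomial $\Psi_i$, of degree $s$ and centered at $u_i$, of the local inverse. Then
$$y_{i+1}=y_i+\Psi_{j(i)}(0)-\Psi_{j(i)}(u_i).\tag{5}$$
The step is undefined if the computed Jacobian of $\Phi|_L$ is singular. For $s=1$, (5) is Shamanskii's method [20] applied to $\Phi|_L$. The use of reverted series is classical [22].

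**Algorithm**

**Data:** $x_0,\ k,\ d,\ w$, and $\alpha,\beta,\gamma\in(0,1)$.

**Step 0:** Set $p=0$.

**Comment:** The algorithm stops as soon as $r$ vanishes at one of the points $x_p$, $x_p'$, $y_i$.

**Step 1:** Set $r_p=r(x_p)$ and $P=P_w(x_p,\min\{1,r_p^{w+1}\})$. Using $P$ in place of $h$, deflate at $x_p$ with threshold $\theta_p=r_p^{1/(w+1)}$ to obtain $(\Phi,B)$.

**Step 2:** Compute a global minimizer $v_p$ of
$$\|P(x_p+v)\|_++\|v\|^{w+1}.\tag{6}$$
If $r(x_p+v_p)\le\gamma r_p$, set $x_p'=x_p+v_p$ and go to Step 4.

**Comment:** For $w=1$, (6) is the convex subproblem of Nesterov [17]. For its higher order forms, see [16].

**Step 3** (Armijo [2]): Set $x_p'=x_p-\beta^\ell\nabla f^o(x_p)$, with the least integer $\ell\ge0$ for which
$$f^o(x_p')\le f^o(x_p)-\alpha\beta^\ell\|\nabla f^o(x_p)\|^2.\tag{7}$$

**Step 4:** If $\Phi$ is empty, go to Step 8. Otherwise set $R=\min\{\frac12,r(x_p')^{1/(w+1)}\}$, $y_0=x_p'$ and $i=0$.

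**Step 5:** Compute $u_i$. Go to Step 7 if
$$\|u_i\|+\eta_i\le r(y_i)^2 .\tag{8}$$

**Step 6:** If (5) defines $y_{i+1}$ and
$$\|y_{i+1}-y_i\|+\|u_i\|\le R^{N_i},\tag{9}$$
set $i=i+1$ and go to Step 5. Otherwise go to Step 8.

**Step 7:** If $r(y_i)\le r(x_p')$, set $x_{p+1}=y_i$, set $p=p+1$ and go to Step 1.

**Step 8:** Set $x_{p+1}=x_p'$, set $p=p+1$ and go to Step 1. ∎

The function (6) is continuous and coercive, and $f^o$ is continuously differentiable, so Steps 2 and 3 are well defined. Note that $r_{p+1}\le r(x_p')\le r_p$. We call a run of the loop in Steps 5 and 6 a *trial*, and say that it *stalls* at $y_i$ if (8) holds. We denote by $z_0,z_1,\dots$ all the points $x_p$, $x_p'$, $y_i$, in the order of their construction.

Convergence is proved in three stages. First we show that an unending trial always converges to a solution, and that an infinite sequence $\{x_p\}$ can accumulate only at stationary points. Next we study the deflated system at an arbitrary solution. Finally we show that $\{x_p\}$ cannot be infinite once it comes close to a solution at which (3) holds.

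**Proposition 1:** Every $y_i$ examined in Step 5 satisfies $\|y_i-y_0\|\le2R$. If a trial is unending, then $y_i\to\hat z\in S$ and $\|y_i-\hat z\|\le2R^{N_i}$.

*Proof:* The $N_i$ are strictly increasing integers and $R\le\frac12$. Hence (9) gives convergence and both bounds. In an unending trial, (8) always fails, so $r(y_i)^2<R^{N_i}+\eta_i\to0$. ∎

**Lemma 1:** Under Assumption 1, every accumulation point $\bar x$ of an infinite sequence $\{x_p\}$ satisfies $\nabla f^o(\bar x)=0$.

*Proof:* Suppose not. Then $r_p\downarrow r(\bar x)>0$, so Step 3 is used for all large $p$. For some $\bar\ell$, the inequality (7) holds strictly at $\bar x$, and hence holds near $\bar x$. Thus $f^o$ decreases infinitely often by at least $\frac12\alpha\beta^{\bar\ell}\|\nabla f^o(\bar x)\|^2$, which is impossible. ∎

**Lemma 2:** Let Assumption 1 hold, let $x^*\in S$, and let $(\Phi,B)$ be obtained by deflating $h$ at $x^*$ with threshold $0$. Then $\Phi(x^*)=0$, $J(\Phi;B)(x^*)\ne0$, and for all $z$ near $x^*$,
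$$r(z)\le C\big(\|\Phi(z)\|+\|z-x^*\|^{w+1}\big).\tag{10}$$
If $\Phi$ is empty, $\|\Phi(z)\|$ is read as $0$.

*Proof:* By rule (a), $J(\Phi_l;B_l)(x^*)\neq0$ for each $l$, and all the determinants added in (b) vanish at $x^*$. So all members of $\mathcal F_0,\dots,\mathcal F_w$ vanish at $x^*$.

Let $z''$ denote the coordinates of $z$ outside $B$. The map $\Theta(z)\triangleq(\Phi(z),z'')$ is a diffeomorphism near $x^*$. Fix $z$ near $x^*$, put $D=\|z-x^*\|$, and define
$$c(\tau)=\Theta^{-1}\big(0,\ (1-\tau)(x^*)''+\tau z''\big),\qquad 0\le\tau\le1 .$$
Then $c(0)=x^*$, $\|\dot c\|\le CD$ and $\|z-c(1)\|\le C\|\Phi(z)\|$.

Let $l<w$ and $\psi\in\mathcal F_l$. Since $\Phi_l$ is a sublist of $\Phi$, it vanishes along $c$. Consider the determinant whose first columns are $\partial(\Phi_l,\psi)/\partial z^\nu$, $\nu\in B_l$, and whose last column is the derivative of $(\Phi_l,\psi)$ in the direction $\dot c$. Only the last entry of that column can be nonzero, and the determinant is linear in $\dot c$. Hence, along $c$,
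$$J(\Phi_l;B_l)\,\frac{d}{d\tau}\psi(c(\tau))=\sum_{\nu\notin B_l}J(\Phi_l,\psi;B_l,\nu)\,\dot c^{\,\nu}(\tau).\tag{11}$$

We claim that
$$\max_\tau|\psi(c(\tau))|\le CD^{w+1-l}\qquad\text{for }\psi\in\mathcal F_l,\quad 0\le l\le w.\tag{12}$$
For $l=w$ this holds because $\psi$ is locally Lipschitz and vanishes at $x^*$. Suppose it holds for $l+1$. The determinants on the right of (11) belong to $\mathcal F_{l+1}$, and the one on the left is bounded away from zero. So $|\frac d{d\tau}\psi(c(\tau))|\le CD^{w-l}\cdot D$, and integration gives (12) for $l$.

The components of $h$ outside $\mathcal F_0$ are components of $f$ which are negative near $x^*$. Therefore (12) with $l=0$ gives $r(c(1))\le CD^{w+1}$. Since $r$ is locally Lipschitz, (10) follows. ∎

**Lemma 3:** In the setting of Lemma 2, let $\Phi$ be nonempty. There is a $K$ such that, whenever $\varepsilon\triangleq\|y_0-x^*\|+R^2$ is small enough, the process (5) is defined for all $i$ and
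$$\|y_i-x^*\|\le K\varepsilon,\qquad\|y_{i+1}-y_i\|+\|u_i\|\le(K\varepsilon)^{N_i}.\tag{13}$$

*Proof:* The local inverse of $\Phi|_L$ is $\sigma(u)=\Theta^{-1}(u,y_0'')$. Its derivatives of order $s$ are Lipschitz on a fixed ball about $0$, uniformly for $y_0$ near $x^*$. Let $e_i=\|y_i-\sigma(0)\|$. Then $e_0\le C\|y_0-x^*\|$.

Write $j=j(i)$, and suppose that $y_i$ and $y_j$ are near $x^*$. Then $\|\Phi(y_i)\|\le Ce_i$ and $\|\Phi(y_j)\|\le Ce_j$. Let $T$ be the Taylor polynomial of $\sigma$ of degree $s$ at $\Phi(y_j)$, and let $E=\sigma-T$, so that $\|E'(u)\|\le C\|u-\Phi(y_j)\|^s$. Since $y_i=\sigma(\Phi(y_i))$,
$$\|y_i+T(0)-T(\Phi(y_i))-\sigma(0)\|=\|E(\Phi(y_i))-E(0)\|\le C(e_i+e_j)^se_i .$$

By Proposition 2, $\|u_i-\Phi(y_i)\|\le C\eta_i$, and the data used to form $\Psi_j$ have errors at most $C\eta_j$. Reversion of a series is a smooth operation where its linear part is nonsingular. Hence $\Psi_j$ is defined, and the coefficients of $\Psi_j-T$ are at most $C\eta_j$ in size. Consequently, for some $C_0\ge1$,
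$$e_{i+1}\le C_0\big[\big((e_i+e_j)^s+\eta_j\big)e_i+\eta_i\big].\tag{14}$$

Put $K_0=C_0(2^s+2)$ and $X=K_0\max\{e_0,R^2\}\le C\varepsilon$, and let $\varepsilon$ be so small that $X\le1$. We show by induction that $e_i\le X^{N_i}/K_0$, which also keeps the iterates near $x^*$. The case $i=0$ is clear. If the bound holds up to $i$, then
$$(e_i+e_j)^s\le 2^sX^{sN_j}/K_0,\qquad\eta_j\le X^{sN_j}/K_0,\qquad\eta_i\le X^{N_{i+1}}/K_0^2,$$
where we have used $N_{j+1}\ge sN_j$ and $N_{i+1}\ge2$. Now (14) and (4) give the bound for $i+1$. Both inequalities in (13) follow, since $N_i\ge1$. ∎

The zeros of $\Phi$ need not solve (1). For example, $g(z)=z^2\,\big(z^2-(z^1)^4\big)$ satisfies (3) with $\omega=2$. Deflation at the origin with $w=2$ gives $\Phi=2z^2-(z^1)^4$, whose zero set meets $S$ only at the origin. Step 7 is designed for this situation. By (10), the residual at a stall is so small that the later steps are too short to reach the point $x^*$ which produced $\Phi$. The next proof rests on this observation.

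**Theorem 1 (Local Convergence):** Let Assumption 1 hold, and let (3) hold near $\bar x\in S$ with $1\le\omega<w+1$. Then $\bar x$ has a neighborhood such that, if some $x_p$ lies in it, the algorithm either stops at a solution or enters an unending trial.

*Proof:* Let $x_p$ be near $\bar x$ and put $\delta=\operatorname{dist}(x_p,S)$, so that $r_p\le C\delta$ and $\delta\le Cr_p^{1/\omega}$. Comparison with $v=0$ in (6) gives $\|v_p\|\le1$. Comparison with the step to a nearest solution, together with Proposition 2, shows that the minimum of (6) is at most $C\delta^{w+1}$. Hence
$$\|v_p\|\le C\delta,\qquad r(x_p+v_p)\le C\delta^{w+1}\le Cr_p^{(w+1)/\omega}.$$
Since $\omega<w+1$, the test in Step 2 is passed whenever $x_p$ lies in a small enough ball about $\bar x$. Moreover $R\le C\delta$. By Proposition 1, if $x_{p+1}$ is constructed, then
$$\|x_{p+1}-x_p\|\le Cr_p^{1/\omega},\qquad r_{p+1}\le\gamma r_p .\tag{15}$$

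Suppose now that some $x_p$ is very close to $\bar x$ and that the conclusion fails. Then $\{x_p\}$ is infinite and every $r_p$ is positive. Summing (15), we see that the sequence stays in the ball and converges to some $x^*\in S$, with
$$\|x_p-x^*\|\le Cr_p^{1/\omega}=o\big(r_p^{1/(w+1)}\big).\tag{16}$$
The points $x_p'$, and the points examined in Step 5 of the $p$-th trial, also tend to $x^*$ as $p\to\infty$.

Let $(\Phi,B)$ be the pair of Lemma 2 at $x^*$. Its construction tests finitely many polynomials in the derivatives of $h$ of order at most $w$. The value of each, as computed in Step 1, differs from its value at $x^*$ by at most $C(\|x_p-x^*\|+r_p^{w+1})=o(\theta_p)$. Also $\theta_p\to0$. Thus, for large $p$, every test has the same outcome as at $x^*$, and Step 1 returns this pair. The pair is nonempty, since otherwise (10) and (16) would give $r_p=o(r_p)$.

Suppose that the $p$-th trial, with $p$ large, stalls at $y$. By (8) and Proposition 2, $\|\Phi(y)\|\le Cr(y)^2$. Since $r(y)$ is small, (10) gives
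$$r(y)\le C\|y-x^*\|^{w+1}.\tag{17}$$
If Step 7 accepted $y$ as $x_{p+1}$, then (16) and (17) would give $r_{p+1}=o(r_{p+1})$. Hence, for all large $p$, Step 7 accepts no point and $x_{p+1}=x_p'$.

It follows that the $p$-th trial has $y_0=x_{p+1}$ and $R=r_{p+1}^{1/(w+1)}$. By (16), the number $\varepsilon$ in Lemma 3 is $o(R)$. By (13), the trial cannot end in Step 6, so it stalls at some $y$. But (17) and (13) give
$$r(y)\le C(K\varepsilon)^{w+1}=o(R^{w+1})=o(r(x_p')),$$
so Step 7 accepts $y$. This contradiction proves the theorem. ∎

**Theorem 2:** Under Assumptions 1–3, the algorithm either stops at a solution or, after finitely many steps, enters an unending trial. In the latter case $z_i\to\hat z\in S$.

*Proof:* If $\{x_p\}$ were infinite, Assumption 2 and Lemma 1 would provide an accumulation point in $S$, contrary to Theorem 1. The last statement is Proposition 1. ∎

## 3. Rate of Convergence and Efficiency

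We say that $z_i\to\hat z$ with root rate at least $\rho>1$ if $\overline{\lim}\,\|z_i-\hat z\|^{1/\rho^i}<1$. We first obtain the rate of the algorithm and apply it to analytic systems. We then show that the rate for $k=1$ cannot be improved, and finally we count function evaluations.

**Lemma 4:** An unending trial converges with root rate at least $\rho\triangleq\sqrt[k]{1+ks}$.

*Proof:* Let $i=ak+l$ with $0\le l<k$. By (4), $N_i=(1+ls)(1+ks)^a$. Bernoulli's inequality gives $(1+ks)^{l/k}\le1+ls$, so $N_i\ge\rho^i$. Now apply Proposition 1. ∎

A finite shift of the index does not change the root rate. Theorem 2 and Lemma 4 therefore give our main result.

**Theorem 3:** Let Assumptions 1–3 hold, and suppose that either version of the algorithm constructs an infinite sequence $\{z_i\}$. Then (i) $z_i\to\hat z$, with $g(\hat z)=0$ and $f(\hat z)\le0$, and (ii)
$$\overline{\lim_{i\to\infty}}\ \|z_i-\hat z\|^{1/\rho^i}<1,\qquad\rho=\sqrt[k]{1+k(d+1-w)} .\tag{18}$$
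In particular, if (3) holds at all solutions with one exponent $\omega<d+1$, we may take $w=[\omega]$. ∎

Proposition 1 and Lemma 4 do not use Assumptions 2 and 3. For analytic data this allows us to dispense with both, and also with the knowledge of $\omega$.

**Corollary 1:** Let integers $k,s\ge1$ be given. There is one deterministic algorithm, using only values of $h$, with the following property. If $h$ is real analytic on $\mathbb R^n$ and $S\ne\emptyset$, then from any starting point it either stops at a solution or converges to one with root rate at least $\sqrt[k]{1+ks}$. The number of evaluations per step is bounded by a constant which depends on the problem.

*Proof:* Take the difference version, and fix a dense sequence in $\mathbb R^n$. Replace Step 3 by the following rule: evaluate $r$ at the next unused point of that sequence, and let $x_p'$ be this point if its residual is less than $r_p$, and $x_p$ otherwise. If the system is consistent and $\{x_p\}$ is infinite, then $r_p\to0$. Indeed, either the test in Step 2 is passed infinitely often, or the whole dense sequence is examined. The proof of Theorem 1 is unaffected, since Step 3 is not used near $\bar x$.

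For each pair of positive integers $(w,b)$, set up one run of this algorithm, with $d=w+s-1$, on the system (1) with the added inequality $\|z\|^2-b\le0$. Let the runs take turns, each turn being one passage from $x_p$ to $x_{p+1}$, in an order which lists every pair infinitely often.

Choose $b$ so that the augmented system is consistent. Its level sets are bounded, and by Theorem 6 it satisfies (3) at all its solutions with some $\omega$. If the run $([\omega],b)$ completed infinitely many turns, its iterates would accumulate at a solution, contrary to Theorem 1. So, after finitely many turns, some run stops at a solution or enters an unending trial. In the latter case no other run is resumed, and Proposition 1 and Lemma 4 apply. ∎

By a *method of order $d$* we mean any deterministic rule which, for $t=1,2,\dots$, uses all earlier answers to select a point $a_t$ and an estimate $z_t$. It then receives $h$ and its derivatives up to order $d$ at $a_t$. A method which stops is regarded as repeating its last choice. The proof below uses perturbations which preserve earlier answers, as in Brent, Winograd and Wolfe [5] (see also [6]).

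**Theorem 4:** Let $n,d\ge1$ and $1\le w\le d+1$ be integers, and put $\lambda=d+2-w$. For every method of order $d$ there is a system with $m=n$ and $q=0$ which satisfies Assumptions 1 and 2, has a unique solution $\hat z$, satisfies (3) with $\omega=w$, and for which
$$\|z_t-\hat z\|\ge\tfrac12\,\epsilon^{\,1+\lambda+\dots+\lambda^{t-1}},\qquad t=1,2,\dots\tag{19}$$
Here $\epsilon>0$ is an absolute constant.

*Proof:* Let $\chi\in C^\infty(\mathbb R)$ equal $1$ on $[-\frac14,\frac14]$ and vanish outside $[-\frac12,\frac12]$. Put
$$\epsilon=\min\Big\{\frac1{10},\frac1{4\max|\chi'|}\Big\},\qquad\delta_0=1,\qquad\delta_t=\epsilon\,\delta_{t-1}^{\lambda}.$$
To a function $G:\mathbb R\to\mathbb R$ we associate the system whose first equation is $G(z^1)^w=0$ and whose other equations are $z^\nu=0$, $\nu=2,\dots,n$.

Start with $G_0(x)=x$ and $\xi_0=0$. Given $G_{t-1}$ and $\xi_{t-1}$, let $a_t$ and $z_t$ be produced by the method on the system of $G_{t-1}$. Choose $\sigma_t\in\{-2,0,2\}$ so that $\xi_t\triangleq\xi_{t-1}+\sigma_t\delta_t$ is at distance at least $\delta_t$ from both $a_t^1$ and $z_t^1$. This is possible because each of these two numbers excludes at most one choice. Define
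$$G_t(x)=G_{t-1}(x)-\sigma_t\delta_t\,\chi\Big(\frac{x-\xi_{t-1}}{\delta_{t-1}}\Big),\qquad I_t=\Big[\xi_t-\frac{\delta_t}2,\ \xi_t+\frac{\delta_t}2\Big],\tag{20}$$
with $I_0=[-\frac12,\frac12]$.

Every point of $I_t$ is within $\frac52\delta_t\le\frac14\delta_{t-1}$ of $\xi_{t-1}$. By induction, the intervals $I_t$ are nested, $G_t(x)=x-\xi_t$ on $I_t$, $G_t=G_{t-1}$ outside $I_{t-1}$, and $\frac12\le G_t'\le\frac32$.

Let $\xi$ be the common point of the intervals and $G$ the uniform limit of the $G_t$. Then $G(\xi)=0$, $|G(x)|\ge\frac12|x-\xi|$, and $G=G_t$ outside $I_t$. Since $a_t^1\notin I_t$, induction on $t$ shows that the method produces the same points $a_t$, $z_t$ on the system of $G$. Its only solution is $\hat z=(\xi,0,\dots,0)$, and $|z_t^1-\xi|\ge\delta_t/2$. This is (19).

It remains to verify the assumptions. On $I_{t-1}$, write $\delta=\delta_{t-1}$ and $x=\xi_{t-1}+\delta u$. Since $w+\lambda-1=d+1$,
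$$G_t(x)^w=\delta^w\big(u-\sigma_t\epsilon\,\delta^{\lambda-1}\chi(u)\big)^w=(x-\xi_{t-1})^w+\delta^{d+1}Q_t(u),$$
where each derivative of $Q_t$ is bounded on $[-\frac12,\frac12]$ independently of $t$. As $w\le d+1$, the derivatives of order $d+1$ of the functions $G_t^w$ are bounded on $\mathbb R$, uniformly in $t$. These functions agree outside $I_0$, so by the Arzelà–Ascoli theorem $G^w$ has a Lipschitz derivative of order $d$. The lower bound on $|G|$ gives (3) and bounded level sets. Finally, $G'\ge\frac12$ away from $\xi$, so $\hat z$ is the only stationary point of $f^o$. ∎

**Corollary 2:** Consider the systems which satisfy Assumptions 1 and 2, and (3) at every solution with a given exponent $\omega\ge1$. If $\omega<d+1$, the greatest root rate which a method of order $d$ can guarantee on this class is exactly $d+2-[\omega]$. If $\omega\ge d+1$, no such method can guarantee superlinear convergence.

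*Proof:* The bound (3) remains true locally when $\omega$ is increased. For the first claim, use Theorem 3 for the exact version with $k=1$, and Theorem 4, both with $w=[\omega]$. For the second, use Theorem 4 with $w=d+1$, where (19) reads $\|z_t-\hat z\|\ge\epsilon^t/2$. ∎

Analyticity cannot be replaced by infinite differentiability in Corollary 1. To see this, carry out the construction (20) with $\lambda=1$, using $\exp(-1/G^2)$, extended by zero, in place of $G^w$. For $l\ge1$ and $x\in I_{t-1}\setminus I_t$ we have $|G^{(l)}(x)|\le C_l\delta_{t-1}^{1-l}\le C_l|x-\xi|^{1-l}$. Hence every derivative of $\exp(-1/G^2)$ tends to zero at $\xi$, and the system is of class $C^\infty$. Yet $\|z_t-\hat z\|\ge\epsilon^t/2$.

We turn to efficiency in the sense of Brent [4], the logarithm of the root rate divided by the average work per step. We count evaluations of scalar components in the difference version. Each cycle of the final trial forms one model of degree $d$ and $k-1$ models of degree $w-1$. Under the hypotheses of Theorem 3, the efficiency is therefore at least
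$$E_k=\frac{\ln\big(1+k(d+1-w)\big)}{(m+q)\Big[\binom{n+d}{d}+(k-1)\binom{n+w-1}{w-1}\Big]} .\tag{21}$$
For $d=w$ this becomes
$$E_k=\frac{\ln(k+1)}{(m+q)\binom{n+w-1}{w-1}\,(k+n/w)} .\tag{22}$$
When $w=1$, (22) is formula (53) of [18]. In general, the $k$ which maximizes (22) is found from that formula by replacing $n$ with $n/w$.

## Conclusion

The LI condition is not needed for the root rate $\sqrt[k]{k+1}$. An error bound of any exponent $\omega$ will serve locally, provided the derivatives of order $[\omega]$ are locally Lipschitz. By Corollary 2, one derivative fewer does not suffice when $\omega\ge2$.

These results are asymptotic and assume exact arithmetic. The subproblem (6) may be nonconvex when $w>1$. It is solved only finitely often, but we have not bounded the number of times. We do not claim that (18) is optimal for $k>1$, or that (21) is the greatest possible efficiency.

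## Appendix

We collect here the auxiliary results used in the paper.

**Proposition 2:** Let Assumption 1 hold, let $0\le l\le d$ and $0<\eta\le1$, and let $z$ range over a bounded set. Then $P=P_l(z,\eta)$ satisfies $P(z)=h(z)$, and the derivatives of $P$ and $h$ at $z$ of order at most $l$ differ by at most $C\eta$. Moreover,
$$\|P(z+v)-h(z+v)\|\le C(\eta+\|v\|^{l+1})\qquad\text{for }\|v\|\le1 .$$

*Proof:* For the Taylor polynomial $T$ this is Taylor's theorem. In the difference version, $z$ is a node, and the multi-indices with $|\mu|\le l$ form a unisolvent set for polynomials of degree $l$. The polynomial $\mu\mapsto(P-T)(z+\eta\mu)$ is $O(\eta^{l+1})$ on this set, so its coefficients are $O(\eta^{l+1})$. A derivative of $P-T$ at $z$ of order $e\le l$ is therefore $O(\eta^{l+1-e})=O(\eta)$. ∎

The LI condition at $z$ states that $u^Tf'(z)+v^Tg'(z)=0$ and $u\ge0$ imply $u=0$ and $v=0$.

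**Theorem 5** (Robinson [19]): If $h$ is continuously differentiable and the LI condition holds at $\bar x\in S$, then (3) holds near $\bar x$ with $\omega=1$. ∎

In [18] the Jacobians are Lipschitz, an inequality $\|z\|^2-b\le0$ is added to bound the level set, and the LI condition is imposed throughout that set. Since $\nabla f^o=(g')^Tg+(f')^Tf^+$, where $f^+$ is the positive part of $f$, this condition excludes stationary points outside $S$. Thus Assumptions 1–3 hold for the augmented system with $d=w=1$.

**Theorem 6** (Łojasiewicz's inequality, in the form given by Luo and Pang [15]): If $h$ is real analytic on $\mathbb R^n$ and $S\neq\emptyset$, then on each compact set (3) holds for some $\kappa>0$ and $\omega\ge1$. ∎
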